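# A short proof of asymptotic normality for censored likelihood estimation in the normal mixture model

Claude

*Autonomous unpublished manuscript*

**Summary.** Cuesta-Albertos, Matrán and Mayo-Iscar fit a normal mixture by censoring the data outside an estimated union of ellipsoids and maximizing the likelihood under lower bounds on the mean posterior weights. We give a short, self-contained proof that this estimator is strongly consistent and asymptotically normal. The hypotheses are theirs: the sample comes from a normal mixture with a known number of distinct components, the ellipsoids converge almost surely (at any rate), and the true parameter is interior to the limiting restrictions. The main step treats the logarithms of the weighted components as quadratic polynomials, so that one rescaling excludes every kind of degeneracy. The limit law then follows from a Taylor expansion and an elementary estimate for indicators of regions.

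*Keywords:* Multivariate normal mixture, censored likelihood, impartial restrictions, natural parameters, consistency, asymptotic normality, trimmed k-means.

## 1. Introduction

The likelihood of a normal mixture with unrestricted covariance matrices is unbounded, so an asymptotic analysis must first show that the estimator stays away from degenerate parameters. We consider the distributions $P_\theta$ on $\mathbb R^d$ with densities

$$f_\theta=\sum_{i=1}^k\pi_i g_{\phi_i},\tag{1}$$

where $k$ is known and $g_{\phi_i}$, $\phi_i=(\mu_i,\Sigma_i)$, is the normal density with mean $\mu_i$ and positive definite covariance matrix $\Sigma_i$. The weights are positive and add up to one. We write $\Theta^*$ for the set of these parameters, and $\Theta$ for the subset on which the $\phi_i$ are distinct.

Hathaway [9] avoided degeneracy by constraining ratios of variances. Later consistency proofs for penalized and for constrained estimators can be found in Chen [2] and in Coretto and Hennig [3]. Cuesta-Albertos, Matrán and Mayo-Iscar [5] proposed a different, robust procedure. They select a region by clustering, censor the observations outside it, and require every component to account for a fixed share of those inside. Their main result, Theorem 4.8 of [5], gives a normal limit at rate $n^{1/2}$ however slowly the region converges. It builds on the consistency stated in their Theorem 4.6.

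The proof in [5] is the only earlier one known to us. (Some of its details are deferred to a technical report, which we have not seen.) It distinguishes collapsing eigenvalues, diverging parameters and vanishing weights, and handles the first by means of slabs orthogonal to an eigenvector. It then uses VC-hull classes and permanence theorems to obtain Donsker properties for functions indexed by both the parameter and the region. It concludes with a semiparametric arg-max theorem from [6], where the one-component elliptical model is studied.

Two changes shorten this route. First, we work with the polynomials $\log(\pi_i g_{\phi_i})$. Every degeneracy makes their coefficients unbounded, and division by the largest norm gives a contradiction in a few lines. Second, we expand in $\theta$ before studying random fluctuations. Only fixed functions multiplied by the indicator of the region then remain, and we bound these directly. No Donsker or arg-max theorem is invoked. Identifiability and the invertibility of the information matrix are both proved, from a single lemma.

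Several ingredients are classical. Normalizing divergent natural parameters is familiar from directions of recession in exponential families (see [1, 8]); what we add is its use with the posterior restrictions. Lemma 6.1 is a form of the known linear independence of exponential polynomials. Its consequences for normal mixtures appear in Yakowitz and Spragins [12] and in Ho and Nguyen [10]. Skorohod's representation is used as in [5]. The consistency scheme is Wald's and the Taylor argument is Cramér's (see Chapter 5 of [11]). Lemma 6.3 is a special case of standard equicontinuity results, proved here in full by the usual chaining method (see [7] and Chapter 19 of [11]).

Section 2 defines the estimator and Section 3 illustrates the rescaling. The results are stated in Section 4 and discussed in Section 5. The Appendix contains the proofs.

## 2. Assumptions and description of the procedure

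Fix $\theta_0\in\Theta$ and put $P=P_{\theta_0}$. As coordinates we use $\pi_1,\dots,\pi_{k-1}$, the means, and the upper triangular entries of the covariance matrices. Then $\Theta^*$ is open and convex, and $\Theta$ is open. The symbol $\nabla$ refers to these coordinates. Estimators are always labeled so as to be closest to $\theta_0$. We write $QF$ for $\int F\,dQ$ and $I_A$ for the indicator of $A$.

Let $\tilde\Gamma$ be the open set of all $\eta=(m_i,\Lambda_i,r_i)_{i\le k}$ with $m_i\in\mathbb R^d$, $\Lambda_i$ positive definite and $r_i>0$. The corresponding union of ellipsoids is

$$\mathcal E(\eta)=\{e_\eta\le1\},\qquad e_\eta(x)=\min_{i\le k}\frac{(x-m_i)^T\Lambda_i^{-1}(x-m_i)}{r_i}.$$

Besides elementary analysis and probability, including the central limit theorem, we use three standard facts.

- A real analytic function on $\mathbb R^d$ that is not identically zero, in particular a nonzero polynomial, vanishes only on a Lebesgue null set.
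- The empirical distributions of an i.i.d. sample from $P$ converge weakly to $P$ almost surely.
- If $P_n\to P$ weakly, there are random vectors $Y_n$ and $Y$ with laws $P_n$ and $P$ such that $Y_n\to Y$ almost surely (Skorohod).

### 2.1. Initial estimator

The main theorem allows any convergent sequence of regions. The particular choice made in [5] is the trimmed $k$-means of [4].

Fix $\alpha\in(0,1)$ and a distribution $Q$. For centers $m=(m_1,\dots,m_k)$ put $\rho_m(x)=\min_i\|x-m_i\|$. A union $U$ of closed balls with these centers and arbitrary finite radii is *admissible* if $Q(U)\ge1-\alpha$. Its *cost* is $Q[I_U\rho_m^2]/Q(U)$. A *trimmed $k$-means region* of $Q$ is an admissible set $\mathcal B(\gamma)=\{\rho_m\le r\}$, $\gamma=(m,r)$, whose cost is minimal among all admissible choices of centers and radii. For $r>0$ it has the form $\mathcal E(\eta)$.

### 2.2. The censored likelihood and the restrictions

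The log-likelihood censored outside $A$ and the posterior weights are

$$L_{\theta/A}=I_A\log f_\theta+I_{A^c}\log P_\theta(A^c),\qquad w_{i,\theta}=\frac{\pi_i g_{\phi_i}}{f_\theta}.$$

We censor outside $A_n=\mathcal E(\eta_n)$ and impose the restrictions on $B_n=\mathcal E(\zeta_n)$. The limiting regions are $A=\mathcal E(\eta^*)$ and $B=\mathcal E(\zeta^*)$. Theorem 4.8 of [5] concerns the case $A_n=B_n$.

Fix $u\in(0,1)$. With $P_n$ the empirical distribution, define

$$\begin{aligned}
\ell_n(\theta)&=P_nL_{\theta/A_n},&\qquad c_{i,n}(\theta)&=P_n[I_{B_n}(w_{i,\theta}-u)],\\
\ell(\theta)&=PL_{\theta/A},&\qquad c_i(\theta)&=P[I_B(w_{i,\theta}-u)].
\end{aligned}$$

The impartially restricted parameter sets are

$$\Theta^n=\{\theta\in\Theta:\min_i c_{i,n}(\theta)\ge0\},\qquad \Theta_B=\{\theta\in\Theta:\min_i c_i(\theta)\ge0\},$$

and the estimator is

$$\hat\theta_n\in\arg\max_{\theta\in\Theta^n}\ell_n(\theta).\tag{2}$$

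In probabilistic statements $\hat\theta_n$ is any measurable choice, defined arbitrarily when there is no maximizer.

#### 2.2.1. Iterations

Fix levels $\alpha_2,\dots,\alpha_M\in(0,1)$. The first estimate uses $A_n=B_n$. The $j$th estimate keeps $B_n$ and takes $\eta_n=(\hat\mu_i,\hat\Sigma_i,\chi^2_{d,1-\alpha_j})_{i\le k}$. Here the means and covariance matrices come from the previous estimate, and $\chi^2_{d,1-\alpha_j}$ is the $(1-\alpha_j)$-quantile of the $\chi^2_d$ law.

## 3. The rescaling in action

The following example motivates the compactness argument and is not used in the proofs.

**Example 3.1.** Take $d=1$ and $k=2$, with components $N(\mu,\sigma^2)$ and $N(0,1)$. Put $q_i=\log(\pi_i g_{\phi_i})$, so that

$$q_1(x)=\log\pi_1-\log(\sigma\sqrt{2\pi})-\frac{(x-\mu)^2}{2\sigma^2}.$$

Let one of $\pi_1,\mu,\sigma$ degenerate while the other two stay fixed.

| Degeneracy | Scale $T$ | Limit of $q_1/T$ |
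|---|---|---|
| $\sigma\to0$ | $\sigma^{-2}$ | $-(x-\mu)^2/2$ |
| $\sigma\to\infty$ | $\log\sigma$ | $-1$ |
| $\mu\to\pm\infty$ | $\mu^2/\sigma^2$ | $-1/2$ |
| $\pi_1\to0$ | $\log(1/\pi_1)$ | $-1$ |

In every row the limit is negative almost everywhere, while $q_2/T\to0$. Hence the posterior weight of the first component, which is at most $e^{q_1-q_2}$, tends to zero almost everywhere. This is what the restrictions forbid. In the first row, the term $-\log\sigma$ that makes the likelihood unbounded disappears on rescaling. •

## 4. Theoretical framework

We begin with the population problem. Put $h_A=\nabla L_{\theta/A}|_{\theta=\theta_0}$ and $J_A=P[h_Ah_A^T]$.

**Proposition 4.1.** *Let $A=\mathcal E(\eta^*)$, for any $\eta^*\in\tilde\Gamma$.*

(a) *The maximizers of $\ell$ on $\Theta^*$ are exactly the relabelings of $\theta_0$.*

(b) *$Ph_A=0$, $\nabla^2\ell(\theta_0)=-J_A$, and $J_A$ is positive definite.*

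### 4.1. Asymptotics

Compactness and consistency are deterministic statements. In them $P_n$ may be any probability measures, subject to

$$P_n\to P\ \text{weakly},\qquad \eta_n\to\eta^*\in\tilde\Gamma,\qquad \zeta_n\to\zeta^*\in\tilde\Gamma.\tag{3}$$

**Proposition 4.2.** *Assume (3). Let $\theta_n\in\Theta^*$ satisfy*

$$\liminf_n\ell_n(\theta_n)>-\infty,\qquad \liminf_nP_nw_{i,\theta_n}>0\quad(i=1,\dots,k).$$

*Then a subsequence of $\{\theta_n\}$ converges to a point of $\Theta^*$.*

**Theorem 4.3 (Consistency).** *Assume (3), and let $\theta_0$ be an interior point of $\Theta_B$. Then the maximum in (2) is attained for all large $n$. Every sequence of maximizers converges to $\theta_0$ and satisfies $\nabla\ell_n(\hat\theta_n)=0$ for all large $n$.*

The main result follows. We write $\mathbb G_n=\sqrt n(P_n-P)$.

**Theorem 4.4 (Asymptotic distribution).** *Let $P_n$ be the empirical distributions of an i.i.d. sample from $P_{\theta_0}$, $\theta_0\in\Theta$. Let $\eta_n,\zeta_n$ be random elements of $\tilde\Gamma$, which may depend on the sample in any way, converging almost surely to fixed points $\eta^*,\zeta^*\in\tilde\Gamma$. If $\theta_0$ is an interior point of $\Theta_B$, then $\hat\theta_n\to\theta_0$ almost surely and*

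$$\sqrt n(\hat\theta_n-\theta_0)=J_A^{-1}\mathbb G_nh_A+o_P(1)\ \to_w\ N(0,J_A^{-1}).\tag{4}$$

Taking $\zeta_n=\eta_n$ gives Theorem 4.8 and Corollary 4.9 of [5]. By Proposition 4.1 the covariance matrix also equals $(-\nabla^2\ell(\theta_0))^{-1}$. This is the first of the two expressions given there, with its missing minus sign restored.

**Corollary 4.5.** *For an i.i.d. sample from $P_{\theta_0}$, suppose that $\zeta_n\to\zeta^*\in\tilde\Gamma$ almost surely and that $\theta_0$ is interior to $\Theta_B$. Then each of the $M$ estimates of Subsection 2.2.1 is strongly consistent and satisfies (4). For the first, $A=B$. For the $j$th, $j\ge2$, $A$ is determined by the true means and covariance matrices and by $r_i=\chi^2_{d,1-\alpha_j}$.*

This follows by induction, since the consistency of one estimate gives the convergence of the next region.

### 4.2. Trimmed k-means and qualitative robustness

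For the regions of Subsection 2.1 we recover Theorem 4.6 and Corollary 4.7 of [5]. If $P$ has several trimmed $k$-means regions, we read the interior hypothesis of those results as applying to each of them.

**Corollary 4.6.** *Suppose that $\theta_0$ is interior to $\Theta_B$ for every trimmed $k$-means region $B$ of $P$. Let $P_n\to P$ weakly, and let $A_n=B_n$ be a trimmed $k$-means region of $P_n$. Then $\hat\theta_n$ exists for large $n$ and converges to $\theta_0$. In particular, this holds almost surely for an i.i.d. sample from $P$.*

## 5. Discussion

The proof separates the roles of the likelihood and the restrictions. If the polynomials $\log(\pi_i g_{\phi_i})$ were unbounded, the likelihood would force one of them to be of smaller order than the largest. The restrictions rule this out. The two facts need not concern the same region, which is why the iterated estimator requires no further argument.

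The rate of convergence of the region is irrelevant, as found in [5, 6], because the censored score has mean zero for every region. Changing the region therefore perturbs only a centered empirical average.

Our results are asymptotic and assume that $k$ is correctly specified. We do not revisit the finite-sample existence, influence function or breakdown results of [5].

## 6. Appendix

**Lemma 6.1.** *Let $\phi_1,\dots,\phi_m$ be distinct and let $p_1,\dots,p_m$ be polynomials. If $\sum_jp_jg_{\phi_j}$ vanishes on a nonempty open set, then every $p_j$ is zero.*

PROOF. By analyticity the sum vanishes everywhere. Discard the terms with $p_j\equiv0$ and suppose that some remain. The polynomials $a_j=\log g_{\phi_j}-\log g_{\phi_j}(0)$ are distinct and vanish at the origin. Choose $v$ such that the $p_j(v)$ are nonzero and the $a_j(v)$ are distinct.

For $j\ne l$, the polynomial $t\mapsto a_j(tv)-a_l(tv)$ is nonconstant. Thus one index, say $1$, dominates as $t\to+\infty$, in the sense that $g_{\phi_j}(tv)/g_{\phi_1}(tv)$ decays at least exponentially for every $j\ne1$. Dividing the sum by $g_{\phi_1}(tv)$ gives $p_1(tv)\to0$. This is impossible for a polynomial in $t$ that is nonzero at $t=1$. •

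PROOF OF PROPOSITION 4.1. Put $\Delta_\theta=L_{\theta/A}-L_{\theta_0/A}$. Since $A$ is compact and $P_\theta(A^c)>0$, this function and its $\theta$-derivatives are bounded in $x$, locally uniformly in $\theta$. Moreover,

$$Pe^{\Delta_\theta}=P_\theta(A)+P_\theta(A^c)=1.\tag{5}$$

(a) By (5), $\ell(\theta)-\ell(\theta_0)=P[1+\Delta_\theta-e^{\Delta_\theta}]\le0$. Equality forces $\Delta_\theta=0$ almost everywhere, so $f_\theta=f_{\theta_0}$ on the interior of $A$. Collect equal components and apply Lemma 6.1. Each of the $k$ distinct components of $\theta_0$ must occur in $\theta$ with the same total weight. As $\theta$ has only $k$ components, it is a relabeling of $\theta_0$.

(b) Differentiating (5) once and twice at $\theta_0$ gives $Ph_A=0$ and $\nabla^2\ell(\theta_0)+J_A=0$. Suppose that $v^TJ_Av=0$, and let a dot denote the derivative at $\theta_0$ in the direction $v$. With $q_i=\log(\pi_ig_{\phi_i})$ we have

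$$0=\dot f=\sum_i\dot q_i\,\pi_ig_{\phi_i}\quad\text{on the interior of }A.$$

Each $\dot q_i$ is a polynomial, so it is zero by Lemma 6.1. Its quadratic part is $\frac12x^T\Sigma_i^{-1}\dot\Sigma_i\Sigma_i^{-1}x$, whence $\dot\Sigma_i=0$. What remains is $\dot\pi_i/\pi_i+\dot\mu_i^T\Sigma_i^{-1}(x-\mu_i)$, whence $\dot\mu_i=0$ and $\dot\pi_i=0$. Therefore $v=0$. •

Under (3), let $Y_n\to Y$ be a Skorohod representation of $P_n\to P$. Note that (3) is inherited by subsequences.

**Lemma 6.2.** *Assume (3). If continuous functions $\varphi_n$ converge to $\varphi$ locally uniformly, then*

$$P_n[I_{A_n}\varphi_n]\to P[I_A\varphi],\tag{6}$$

*and likewise for $B_n$ and $B$. If $\theta_n\to\theta$ in $\Theta^*$, then*

$$c_{i,n}(\theta_n)\to c_i(\theta),\qquad \ell_n(\theta_n)\to\ell(\theta),\qquad \nabla^2\ell_n(\theta_n)\to\nabla^2\ell(\theta).\tag{7}$$

PROOF. Almost surely $e_{\eta_n}(Y_n)\to e_{\eta^*}(Y)\ne1$, so $I_{A_n}(Y_n)\to I_A(Y)$. The sets $A_n$ lie in a fixed ball, and bounded convergence gives (6). The same argument applies to $B_n$, and this yields the first limit in (7). For the other two, write

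$$\ell_n(\theta)=P_n[I_{A_n}\log f_\theta]+(1-P_n(A_n))\log\bigl(1-P[I_{A_n}f_\theta/f_{\theta_0}]\bigr).$$

The functions $\log f_\theta$ and $f_\theta/f_{\theta_0}$ are smooth in $(\theta,x)$, so we may differentiate under the integrals. Apply (6) to each resulting integral, using the constant sequence $P$ for those taken with respect to $P$. The argument of the last logarithm tends to $P_\theta(A^c)>0$, and (7) follows. •

PROOF OF PROPOSITION 4.2. Let $q_{i,n}=\log(\pi_{i,n}g_{\phi_{i,n}})$ be the polynomials associated with $\theta_n$. They have degree two and satisfy

$$\int e^{q_{i,n}(x)}\,dx\le1.\tag{8}$$

Fix a norm on the finite-dimensional space of polynomials of degree at most two, and put $T_n=\max_i\|q_{i,n}\|$. We claim that $\{T_n\}$ is bounded.

Otherwise, along a subsequence, $T_n\to\infty$ and $q_{i,n}/T_n\to p_i$ in norm, hence locally uniformly, with the $p_i$ not all zero. Each $p_i$ is nonpositive, since positivity on a ball would violate (8). The censored term of the likelihood is nonpositive too, so

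$$\ell_n(\theta_n)\le\log k+P_n[I_{A_n}\max_iq_{i,n}].$$

Dividing by $T_n$ and using (6) gives $P[I_A\max_ip_i]\ge0$. Hence $\max_ip_i=0$ almost everywhere on $A$. Some $p_j$ therefore vanishes on a set of positive measure, and so $p_j\equiv0$.

Now take $i$ with $p_i\not\equiv0$. Almost surely $(q_{i,n}-q_{j,n})(Y_n)/T_n\to p_i(Y)<0$, and thus

$$w_{i,\theta_n}(Y_n)\le\exp\{q_{i,n}(Y_n)-q_{j,n}(Y_n)\}\to0.$$

Since $0\le w_{i,\theta_n}\le1$, we get $P_nw_{i,\theta_n}\to0$, contrary to the hypothesis. This proves the claim.

Along a subsequence, then, all the $q_{i,n}$ converge. Fix $i$ and write the limit as $a+b^Tx-\frac12x^THx$, with $H$ symmetric. Its exponential is integrable by (8) and Fatou's lemma. Diagonalizing $H$ shows that $H$ must be positive definite. Comparing coefficients, we obtain

$$\phi_{i,n}\to\phi_i:=(H^{-1}b,H^{-1}),\qquad \pi_{i,n}=\frac{e^{q_{i,n}(0)}}{g_{\phi_{i,n}}(0)}\to\frac{e^a}{g_{\phi_i}(0)}>0.$$

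The limiting weights add up to one, so the limit belongs to $\Theta^*$. •

PROOF OF THEOREM 4.3. First, $c_i(\theta_0)>0$ for every $i$. For $k=1$ this holds because $u<1$. For $k\ge2$, multiply $\pi_i$ by a number slightly below one and renormalize the weights. This strictly decreases $w_{i,\theta}$ everywhere, and hence $c_i$, without leaving $\Theta_B$. By (7) it follows that $\theta_0$ belongs, for large $n$, to

$$S_n=\{\theta\in\Theta^n:\ell_n(\theta)\ge\ell_n(\theta_0)\}.$$

Take points $\theta_n\in S_n$ along any subsequence. Proposition 4.2 applies to them, because $\ell_n(\theta_0)\to\ell(\theta_0)$ and $P_nw_{i,\theta_n}\ge uP_n(B_n)\to uP(B)>0$. A further subsequence thus converges to some $\theta\in\Theta^*$, and $\ell(\theta)\ge\ell(\theta_0)$ by (7). By Proposition 4.1, $\theta$ is a relabeling of $\theta_0$.

Consequently, every neighborhood of the finite set of relabelings contains $S_n$ for large $n$. Choose a compact such neighborhood inside $\Theta$. As $S_n$ is closed in $\Theta$, it is then compact, so the maximum in (2) is attained. All maximizers lie in $S_n$, whence $\hat\theta_n\to\theta_0$. Finally, $c_{i,n}(\hat\theta_n)\to c_i(\theta_0)>0$. Thus $\hat\theta_n$ is eventually interior to $\Theta^n$, and the gradient vanishes there. •

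**Lemma 6.3.** *Under the hypotheses of Theorem 4.4, $\mathbb G_n[\psi(I_{A_n}-I_A)]\to0$ in probability for every continuous $\psi:\mathbb R^d\to\mathbb R$.*

PROOF. Let $\nu$ be the dimension of $\tilde\Gamma$. Translate and rescale its coordinates so that $\eta^*=0$ and $K=[-1,1]^\nu\subset\tilde\Gamma$, and let $|\eta|$ be the maximum norm. One ball contains all the sets $\mathcal E(\eta)$, $\eta\in K$, and we may assume that $|\psi|\le1$ on it. For $x$ in this ball, the maps $\eta\mapsto e_\eta(x)$ have a common Lipschitz constant $\lambda$ on $K$.

Put $F_\eta=\psi I_{\mathcal E(\eta)}$ and $D_j(\eta)=\{|e_\eta-1|\le\lambda2^{-j}\}$ for $j\ge1$. If $\eta,\eta'\in K$ and $|\eta-\eta'|\le2^{-j}$, then

$$|F_\eta-F_{\eta'}|\le I_{D_j(\eta)},\qquad P(D_j(\eta))\le C2^{-j}.\tag{9}$$

The second bound holds because $P$ has a bounded density and $D_j(\eta)$ is covered by $k$ ellipsoidal shells of volume $O(2^{-j})$, uniformly on $K$.

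Let $[\eta]_j$ be obtained by rounding each coordinate of $\eta$ toward zero to a multiple of $2^{-j}$. It takes at most $(2^{j+1}+1)^\nu$ values on $K$, determines $[\eta]_{j-1}$, and is within $2^{-j}$ of both $\eta$ and $[\eta]_{j-1}$. Define

$$\mathcal F_j=\bigl\{\pm(F_{[\eta]_j}-F_{[\eta]_{j-1}}),\ I_{D_j([\eta]_j)}:\eta\in K\bigr\},\qquad Z_{n,j}=\max_{F\in\mathcal F_j}\mathbb G_nF\ge0.$$

Then $\log\#\mathcal F_j=O(j)$. By (9), each $F\in\mathcal F_j$ satisfies $|F|\le1$ and $PF^2\le C2^{-j}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, independence gives, for $0<t\le\sqrt n$,

$$E\,e^{t\mathbb G_nF}\le e^{-t\sqrt nPF}\Bigl(1+\frac{t\,PF}{\sqrt n}+\frac{t^2PF^2}{n}\Bigr)^n\le e^{t^2PF^2}.$$

Let $N=\lfloor\log_2n\rfloor$. For $1\le j\le N$ take $t=2^{j/2}$. Jensen's inequality yields

$$EZ_{n,j}\le\frac1t\log\sum_{F\in\mathcal F_j}E\,e^{t\mathbb G_nF}\le C'j2^{-j/2}.\tag{10}$$

At the last level, (9) gives

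$$|\mathbb G_n(F_\eta-F_{[\eta]_N})|\le\sqrt n\,(P_n+P)\bigl(D_N([\eta]_N)\bigr)\le Z_{n,N}+4Cn^{-1/2}.$$

Fix $j_0\ge1$ and let $N>j_0$. If $|\eta|<2^{-j_0}$, then $[\eta]_{j_0}=0$, and telescoping gives

$$|\mathbb G_n(F_\eta-F_0)|\le2\sum_{j=j_0+1}^NZ_{n,j}+4Cn^{-1/2}.$$

The right side does not depend on $\eta$, and $\Pr(|\eta_n|<2^{-j_0})\to1$. By (10) and Markov's inequality, for every $\varepsilon>0$,

$$\limsup_n\Pr\bigl(|\mathbb G_n[\psi(I_{A_n}-I_A)]|>\varepsilon\bigr)\le\frac{2C'}{\varepsilon}\sum_{j>j_0}j2^{-j/2}.$$

Let $j_0\to\infty$. •

PROOF OF THEOREM 4.4. Condition (3) holds almost surely, so Theorem 4.3 gives strong consistency and $\nabla\ell_n(\hat\theta_n)=0$ for large $n$. For such $n$,

$$J_n\sqrt n(\hat\theta_n-\theta_0)=\sqrt n\,P_nh_{A_n},\qquad J_n:=-\int_0^1\nabla^2\ell_n\bigl(\theta_0+t(\hat\theta_n-\theta_0)\bigr)\,dt.\tag{11}$$

Since (7) holds along every sequence tending to $\theta_0$, the integrand converges uniformly in $t$. By Proposition 4.1, $J_n\to J_A$ almost surely and $J_A$ is invertible.

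Put $s=\nabla\log f_\theta|_{\theta=\theta_0}$. For every region $U=\mathcal E(\eta)$ we have

$$h_U=I_Us+I_{U^c}\beta_U,\qquad \beta_U=-\frac{P[I_Us]}{P(U^c)},\qquad Ph_U=0.$$

These identities hold in particular for each realization of $A_n$. Hence

$$\sqrt n\,P_nh_{A_n}=\mathbb G_nh_{A_n}=\mathbb G_n[sI_{A_n}]-\beta_{A_n}\mathbb G_nI_{A_n}.$$

By (6), applied to the constant sequence $P$, $\beta_{A_n}\to\beta_A$ almost surely. Also $\mathbb G_nI_A=O_P(1)$. Lemma 6.3, applied to the constant $1$ and to the coordinates of $s$, now shows that the right side equals $\mathbb G_nh_A+o_P(1)$. Substitution in (11) gives the expansion in (4). The central limit theorem for the fixed bounded function $h_A$ gives the limit law. •

This completes the proof of the main theorem. Corollary 4.6 also needs the stability of trimmed $k$-means. That property goes back to [4], and we prove the version required here.

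**Lemma 6.4.** *Let $P_n\to P$ weakly and let $\mathcal B(\gamma_n)$ be a trimmed $k$-means region of $P_n$. Every subsequence of $\{\gamma_n\}$ has a further subsequence converging to some $\gamma=(m,r)$, with $0<r<\infty$, such that $\mathcal B(\gamma)$ is a trimmed $k$-means region of $P$.*

PROOF. Let $V_n$ and $V$ be the infima of the costs under $P_n$ and $P$. If the radii of a union admissible for $P$ are slightly enlarged, it becomes admissible for $P_n$ for large $n$, and its costs converge. Hence $\limsup_nV_n\le V<\infty$.

Pass to a subsequence along which the radius tends to some $r\in[0,\infty]$ and each center either converges or tends to infinity. At least one center converges, since otherwise the tightness of $\{P_n\}$ would give $V_n\to\infty$. Let $\rho$ be the distance to the set of finite limits, and put $U=\{\rho\le r\}$. The distance from $Y_n$ to the centers of $\gamma_n$ tends almost surely to $\rho(Y)\ne r$. Bounded convergence and Fatou's lemma give

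$$P_n(\mathcal B(\gamma_n))\to P(U)\ge1-\alpha,\qquad P[I_U\rho^2]/P(U)\le V.$$

In particular $r>0$. If $r$ were infinite, a large finite radius would give an admissible union of cost below $V$, with centers repeated if necessary. So $r<\infty$. If a center had escaped, we could place a new one in the interior of $U$, distinct from the others, with a small ball contained in $U$. This too would bring the cost below $V$. Thus all the centers converge, and the limit is optimal. •

PROOF OF COROLLARY 4.6. By Lemma 6.4, every subsequence has a further subsequence satisfying (3), with $A=B$ a trimmed $k$-means region of $P$. Along it, Theorem 4.3 gives the eventual existence of $\hat\theta_n$ and its convergence to $\theta_0$. Both conclusions therefore hold for the whole sequence. •
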